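# THE LIMITS OF DISTANCE COVARIANCE AND OTHER ASSOCIATION TESTS AT LOCI WITH MANY EQUALLY FREQUENT ALLELES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Edelmann, Castro-Prado and Goeman (2025) use generalized distance covariance to test for genetic association when the degree of dominance is unknown, and they propose an extension to loci with $m$ alleles. We determine how far this extension can be improved. We assume a Gaussian trait with known error variance, equally frequent alleles in Hardy–Weinberg proportions, a fixed level $\alpha$ and $m\to\infty$. The alternative consists of all models in which each heterozygote mean lies between the two corresponding homozygote means. For guaranteed power, the proposed statistics need a noncentrality of order at least $m^{3/2}$, whereas analysis of variance needs order $m$. No choice of distance improves on analysis of variance by more than a factor $\sqrt2$, and we give a distance that attains this factor. Among all tests, the necessary and sufficient order is $m^{3/4}\log m$. At noncentrality $c\,m^{3/4}\log m$, the maximin power converges to $\Phi(\tfrac{4\sqrt2}{3}c^2-z_\alpha)$.

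**Keywords**: Multiallelic loci; Partially dominant models; Distance covariance; Minimax testing; Submatrix detection.

## 1. INTRODUCTION

The mean phenotype of a heterozygote is often assumed to lie between the means of the two corresponding homozygotes, but its position in that interval is rarely known. With two alleles, this uncertainty adds one parameter to the additive model. HLA genes, tandem repeats and haplotype blocks can have many alleles. With $m$ alleles, the additive model has $m-1$ degrees of freedom, and each of the $\binom m2$ heterozygotes has its own degree of dominance.

Edelmann, Castro-Prado and Goeman (2025), henceforth ECG, study a family of generalized distance covariance (GDC) tests indexed by $b\in[0,4]$. For two alleles, they show that these tests are locally most powerful against certain random dominance models. In their simulations, protection against dominance costs little power under additivity. Their Section 6.2 extends the statistics to $m$ alleles, without an analysis of power. It is natural to ask whether the protection remains cheap as $m$ grows, and how much a better distance or a different kind of test could gain.

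We answer these questions for Gaussian traits with known error variance and equally frequent alleles in Hardy–Weinberg proportions, at a fixed level and as $m\to\infty$. Effect size is measured by the noncentrality $\Delta$, which is proportional to the sample size. Additive models can be detected when $\Delta$ is of order $\sqrt m$. Over all partially dominant models, we obtain the following.

- The statistics of ECG need $\Delta$ of order at least $m^{3/2}$, for every $b$.
- The best GDC test needs order $m$. It saves exactly a factor $\sqrt2$ over analysis of variance (ANOVA), and no test based on a quadratic form in the responses saves more.
- The best of all tests needs order $m^{3/4}\log m$. We find its limiting power function.

Robustness to the genetic model has mostly been studied for two alleles; see Zheng, Freidlin and Gastwirth (2006) and Chen et al. (2021). Later work on GDC by Edelmann (2026) concerns the null distribution. For $m$ alleles, the classical theory of chi-square tests (Ingster and Suslina, 2003) places the optimal order between $\sqrt m$ and $m$. The bounds of Rastogi et al. (2020) leave the same gap in a related problem on stochastically transitive matrices.

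The closest techniques come from submatrix detection. Butucea and Ingster (2013) find the sharp boundary for one elevated block, and Knight and Chhor (2026) give rates for blocks of all shapes. Oren-Loberman et al. (2026) treat inhomogeneous templates up to logarithmic factors. For one community in a graph of unknown density, Arias-Castro and Verzelen (2014) combine a scan with a test on the variance of the degrees, and the exponent $3/4$ appears there as the crossover between the two. We borrow this combination. We also use the truncated second moment method of that paper and of Butucea and Ingster. Our alternative, however, has no prescribed block structure, and its least favourable members involve a number of scales that grows with $m$.

Section 2 describes the setting. Section 3 treats distance covariance, and Section 4 treats arbitrary tests. Section 5 covers unequal counts, unknown variance and computation, and Section 6 discusses limitations. The proofs are in Appendix A.

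## 2. BACKGROUND

### 2.1. Models for a locus with many alleles

Consider alleles $A_1,\dots,A_m$. We identify a function $\mu$ of the genotype with the symmetric matrix $\mu_{ij}=\mu(A_iA_j)$. We call $\mu$ *partially dominant* if
$$\min(\mu_{ii},\mu_{jj})\le\mu_{ij}\le\max(\mu_{ii},\mu_{jj})\qquad\text{for all }i,j.$$
Equivalently, $\mu_{ij}=\mu_{ii}+h_{ij}(\mu_{jj}-\mu_{ii})$ with heterozygous effects $h_{ij}\in[0,1]$. Complete dominance is included. The additive model has $h_{ij}=\frac12$.

For fixed genotypes $X_1,\dots,X_n$, we observe
$$Y_k=\mu(X_k)+\varepsilon_k,\qquad\varepsilon_k\ \text{i.i.d. }\mathcal N(0,\sigma^2).$$
The null hypothesis is that $\mu$ is constant. The noncentrality is
$$\Delta=\Delta(\mu)=\sigma^{-2}\min_{t\in\mathbb R}\sum_{k=1}^n(\mu(X_k)-t)^2 .$$

Unless stated otherwise, $\sigma$ is known and the design is *balanced*: each homozygote occurs $\nu$ times and each heterozygote $2\nu$ times, so that $n=\nu m^2$. These are the Hardy–Weinberg proportions for equally frequent alleles. The integer $\nu\ge1$ may depend on $m$ in any way. The level $\alpha\in(0,1)$ is fixed, $z_\alpha=\Phi^{-1}(1-\alpha)$, and limits refer to $m\to\infty$.

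The *guaranteed power* of a test at $\delta$ is the infimum of its power over all partially dominant $\mu$ with $\Delta(\mu)\ge\delta$. We write $\beta_m(\delta)$ for the supremum of the guaranteed power over all tests of level $\alpha$.

### 2.2. Generalized distance covariance

Distance covariance (Székely, Rizzo and Bakirov, 2007) extends to premetrics of negative type (Sejdinovic et al., 2013; Edelmann and Goeman, 2022). On a finite set, these are the functions $\rho(x,y)=\frac12\sum_t(\phi_t(x)-\phi_t(y))^2$, where the $\phi_t$ are called features. As in ECG, the response is equipped with $\frac12|y-y'|^2$. The empirical GDC is then
$$\widehat{\mathcal V}^2_\rho=\frac1{n^2}\sum_t\Big(\sum_{k=1}^n\phi_t(X_k)(Y_k-\bar Y)\Big)^2 .$$
The GDC test rejects when this statistic exceeds its upper $\alpha$-quantile under the null hypothesis.

Write a genotype as its vector of allele counts $x\in\{0,1,2\}^m$. The distance proposed by ECG is
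$$\widetilde d_b(x,y)=\frac12\sum_{i=1}^md_b(x_i,y_i),\qquad d_b(0,1)=d_b(1,2)=1,\quad d_b(0,2)=b .$$
Up to a common factor, its features are $\sqrt b\,x_i$ and $\sqrt{4-b}\,1_{\{x_i=1\}}$. The case $b=4$ is the additive test.

We call a test *quadratic* if it rejects when $\boldsymbol Y^tQ\boldsymbol Y>t$. The symmetric matrix $Q$ and the number $t$ may depend on the genotypes and on $\sigma$, but not on $\boldsymbol Y$. Since $Q$ may be indefinite, this class contains all $F$-tests and all GDC tests, including the studentized ones used by ECG. We write $\beta^Q_m(\delta)$ for the supremum of the guaranteed power over quadratic tests of level $\alpha$.

### 2.3. Reduction to a Gaussian matrix

Let $\mathcal S$ be the space of symmetric $m\times m$ matrices with inner product $\langle f,g\rangle=\frac12\sum_{i,j}f_{ij}g_{ij}$ and norm $\|\cdot\|$. Let $\Pi$ be the orthogonal projection that subtracts the average entry. If $\bar Y_{ij}$ is the mean response for genotype $A_iA_j$, then $Z=\sqrt{2\nu}\,(\bar Y_{ij})/\sigma$ is sufficient, and
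$$Z=\theta+W,\qquad\theta=\sqrt{2\nu}\,\mu/\sigma,\qquad\Delta=\|\Pi\theta\|^2 .$$
Here $W$ is standard Gaussian in $\mathcal S$: its entries have variance $1$ off the diagonal and $2$ on it. The GDC is proportional to $\langle Z,KZ\rangle$, where $K=\sum_t\Pi\phi_t\otimes\Pi\phi_t$.

Two classical benchmarks follow from Lemma A.1. ANOVA, which uses $\|\Pi Z\|^2$, has power $\Phi(\Delta/m-z_\alpha)+o(1)$ against every model. The additive test has power $\Phi(\Delta/\sqrt{2m}-z_\alpha)+o(1)$ against additive models.

## 3. THE BEST GENERALIZED DISTANCE COVARIANCE

### 3.1. A variance inequality for partially dominant models

All our power guarantees rest on one inequality, which holds for arbitrary allele frequencies $p_1,\dots,p_m$. Center $\mu$ so that $\sum_{i,j}p_ip_j\mu_{ij}=0$, and put $\bar\mu_i=\sum_jp_j\mu_{ij}$. The genotypic and additive variances are
$$V_G=\sum_{i,j}p_ip_j\mu_{ij}^2,\qquad V_A=2\sum_ip_i\bar\mu_i^2 .$$

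**Proposition 3.1.** *If $\mu$ is centered and partially dominant, then*
$$V_G\le2\sum_ip_i\,\mu_{ii}\,\bar\mu_i .$$
*If moreover all heterozygous effects lie in $[h_0,1-h_0]$ with $h_0>0$, then $V_A\ge4h_0(1-h_0)V_G$.*

By the second part, the additive test keeps the order $\sqrt m$ as long as dominance is bounded away from being complete. By the first part, a model can escape the additive test only through large homozygote effects.

### 3.2. The distances $\widetilde d_b$

**Proposition 3.2.** *Let the design be balanced with $\sigma$ known. Fix $b\in[0,4]$ and consider the GDC test based on $\widetilde d_b$.*

1. *If $\mu$ is a multiple of the indicator of $A_1A_1$ and $\Delta/m^{3/2}\to c\in[0,\infty)$, then the power tends to $\Phi(bc/\sqrt8-z_\alpha)$.*
2. *For $c>0$, the guaranteed power at $cm^{3/2}$ is at least $\Phi(bc/\sqrt{128}-z_\alpha)-o(1)$.*

For $b>0$ the required order is therefore exactly $m^{3/2}$. Against a single recessive allele, these tests lose a factor of order $\sqrt m$ to ANOVA.

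### 3.3. The optimal distance

Let $g(0)=0$, $g(1)=(2m)^{-1/2}$ and $g(2)=1$, and define
$$\rho_*(x,y)=1_{\{x\ne y\}}+\sqrt{\frac m8}\,\sum_{i=1}^m\big(g(x_i)-g(y_i)\big)^2 .$$
This premetric is of negative type and is invariant under relabelling of the alleles.

**Theorem 3.3.** *Let the design be balanced with $\sigma$ known. For every $c>0$,*
$$\beta_m^Q(cm)\longrightarrow\Phi(\sqrt2\,c-z_\alpha).$$
*The guaranteed power at $cm$ of the GDC test based on $\rho_*$ has the same limit.*

In the limit, the best distance thus needs $1/\sqrt2\approx71\%$ of the sample size of ANOVA for the same guarantee. It adds to the discrete metric a nearly recessive feature for each allele.

The lower bound uses a single allele that is dominant over about $\sqrt{m/2}$ other alleles and recessive to the rest. As in the theory of Goeman, van de Geer and van Houwelingen (2006), what matters to a quadratic test is the second moment of this random alternative.

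## 4. THE BEST TEST AND ITS INTERPRETATION

**Theorem 4.1.** *Let the design be balanced with $\sigma$ known. For every $c>0$,*
$$\beta_m\big(c\,m^{3/4}\log m\big)\longrightarrow\Phi\Big(\frac{4\sqrt2}{3}\,c^2-z_\alpha\Big).$$

In terms of guaranteed power, unknown dominance therefore costs every test a factor of order at least $m^{1/4}\log m$ in sample size, relative to the additive model. Restricting to distance covariance costs a further factor of order $m^{1/4}/\log m$.

### 4.1. A test attaining the limit

From now on, write $L=\log m$. For $w\in[0,\infty)^m$, let $v(w)\in\mathcal S$ have entries $\min(w_i,w_j)$. This is the model in which the allele with the smaller effect is always dominant. Put
$$\mathcal G=\{e^{-k/L}:k=0,1,\dots,\lceil2L^2\rceil\},\qquad t_s^2=2s\big(\log(m/s)+\sqrt L\big).$$
Let $\mathcal W_s$ be the set of nonzero vectors with at most $s$ nonzero entries, all of them in $\mathcal G$. Let $R_1,\dots,R_m$ be the row sums of $\Pi Z$. The test rejects if any of the following holds:

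- **(a)** $\max_i|R_i|>2\sqrt{mL}$;
- **(b)** $|\langle\Pi Z,v(w)\rangle|>t_s\|v(w)\|$ for some $s\le m^{3/4}$ and $w\in\mathcal W_s$;
- **(c)** $m^{-1}\sum_iR_i^2$ exceeds the upper $(\alpha-\alpha_m)$-quantile of $\chi^2_{m-1}$.

Here $\alpha_m$ is the null probability that (a) or (b) holds, which tends to zero. Part (c) is the additive test. The procedure does not depend on the constant $c$.

### 4.2. The least favourable models

The following description is informal. A first candidate for a hard alternative is a class of $s$ interchangeable recessive alleles, that is, one elevated $s\times s$ block. A scan needs $\Delta$ of order $s\log m$ to find it, and the additive test needs order $m^{3/2}/s$. The smaller of these never exceeds $m^{3/4}\sqrt{\log m}$, so one block is not least favourable.

Our construction gives the allele with the $t$-th largest effect of each sign a standardized homozygote effect of size about $\sqrt{2\log(m/t)/t}$, for $m^{1/2}\ll t\ll m^{3/4}$. This keeps every scale just below its scan threshold. The squared effects sum to about $\frac38\log^2m$, which explains the logarithm and the constant in Theorem 4.1. These alleles are usually recessive to alleles without effect, but they are dominant in a fraction of order $m^{-1/4}/\log m$ of such pairs. The exceptional heterozygotes carry almost all of the genotypic variance.

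**Table 1.** Order of $\Delta$ needed for a given guaranteed power in $(\alpha,1)$, in balanced designs.

| Alternatives | Test | Order |
|---|---|---|
| additive | additive test | $m^{1/2}$ |
| partially dominant | best test | $m^{3/4}\log m$ |
| partially dominant | best GDC test, ANOVA | $m$ |
| partially dominant | GDC with $\widetilde d_b$, $0<b\le4$ | $m^{3/2}$ |

## 5. PRACTICAL ASPECTS

### 5.1. Unequal genotype counts

The orders in both theorems do not require exact balance.

**Corollary 5.1.** *Fix an integer $\kappa\ge1$ and let $\sigma$ be known. Suppose that each homozygote occurs between $\nu$ and $\kappa\nu$ times, and each heterozygote between $2\nu$ and $2\kappa\nu$ times. Then the best guaranteed power at $\delta$ lies between the balanced values $\beta_m(\delta/\kappa)$ and $\beta_m(\kappa\delta)$. The same holds for quadratic tests, with $\beta_m^Q$ in place of $\beta_m$.*

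Consider random sampling under Hardy–Weinberg equilibrium, with allele frequencies within constant factors of $1/m$ and $n/(m^2\log m)\to\infty$. By Chernoff's bound, the assumption then holds with probability tending to one.

### 5.2. Unknown variance

The lower bounds remain valid when $\sigma$ is unknown. If $\nu\to\infty$, the within-genotype mean square estimates $\sigma^2$ with relative error $o_P(1/m)$, whatever $\mu$ is. Since $\operatorname{tr}K\le m\|K\|_{\rm HS}$, substituting this estimate moves the critical value in Lemma A.1 by $o_P(1)$ null standard deviations. The estimates for (a) and (b) also tolerate a relative change of $1/m$ in the thresholds. All limiting levels and powers are therefore unchanged.

### 5.3. Computation

The statistic based on $\rho_*$ takes $O(n)$ operations, whereas (b) is an exhaustive search. A known reduction suggests that this difference is unavoidable.

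The planted clique conjecture states that, for each fixed $\eta>0$, no randomized polynomial-time algorithm detects a clique of size at most $m^{1/2-\eta}$ planted in $G(m,\frac12)$ with a sum of error probabilities bounded away from one. Under this conjecture, Brennan, Bresler and Huleihel (2019, Theorem 3.1) prove the same for an $m\times m$ matrix of independent standard normal variables in which $m^{-\eta}$ is added on $S\times S$. Here $S$ is a uniformly random set of size $\lfloor m^{1/2-\eta}\rfloor$.

That matrix is our balanced design with $\nu=1$. Its mean is partially dominant, with $\Delta\sim m^{1-4\eta}$. For $\nu=1$, the conjecture hence implies that polynomial-time tests cannot improve the exponent in Theorem 3.3.

## 6. DISCUSSION

For balanced Gaussian designs with many alleles, the multiallelic statistics of ECG can be improved in two steps. A better distance lowers the required noncentrality from order $m^{3/2}$ to order $m$. A test that is not quadratic lowers it to order $m^{3/4}\log m$. Each step is asymptotically optimal in its class, including the constant.

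These are worst-case statements at a fixed level. They do not conflict with the good performance that ECG report for two alleles, and they do not rank the tests for SNPs with three or four alleles. The error terms in the proof of Theorem 4.1 decay slowly, so its constant should not be used for sample size planning at moderate $m$. Designs with very unequal allele frequencies are not covered. Proposition 3.1 still holds for them, but the optimal order as a function of the frequencies remains open.

## A. PROOFS OF THE THEORETICAL RESULTS

Inequalities in asymptotic arguments are meant for all sufficiently large $m$. The letter $G$ denotes a standard normal variable, $|\cdot|$ the Euclidean norm or the size of a set, and primes denote independent copies. We start with a standard fact.

**Lemma A.1.** *Let $K=K_m$ be positive semidefinite operators on $\mathcal S$ that vanish on constant matrices and satisfy $\|K\|_{\rm op}/\|K\|_{\rm HS}\to0$. Put*
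$$T=\frac{\langle Z,KZ\rangle-\operatorname{tr}K}{\sqrt2\,\|K\|_{\rm HS}},\qquad u(\theta)=\frac{\langle\theta,K\theta\rangle}{\sqrt2\,\|K\|_{\rm HS}} .$$
*If $u(\theta)\to u<\infty$, then $T$ converges in law to $\mathcal N(u,1)$. The level $\alpha$ test based on $T$ has power $\Phi(u(\theta)-z_\alpha)+o(1)$, uniformly in $\theta$.*

**Proof.** Normalize $\|K\|_{\rm HS}=1$. By Lyapunov's theorem, $\langle W,KW\rangle-\operatorname{tr}K$ converges in law to $\mathcal N(0,2)$. The cross term $2\langle K\theta,W\rangle$ has variance at most $4\|K\|_{\rm op}\langle\theta,K\theta\rangle$, so it is $o_P(1+u(\theta))$ uniformly in $\theta$. ∎

Let $N_i\in\mathcal S$ count the copies of $A_i$. Then $\langle f,N_i\rangle$ is the $i$-th row sum of $f$, and the $\Pi N_i$ have Gram matrix $mI-\mathbf 1\mathbf 1^t$. Hence
$$\sum_i\Pi N_i\otimes\Pi N_i=m\,\Pi_A,$$
where $\Pi_A$ is an orthogonal projection of rank $m-1$. We write $a_i$ for the diagonal entries of $\Pi\theta$ and $r_i$ for its row sums. Then $\|\Pi_A\theta\|^2=|r|^2/m$.

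**Proof of Proposition 3.1.** As in the variance bound of Bhatia and Davis (2000), we average the product of the differences from the two endpoints,
$$(\mu_{ij}-\mu_{ii})(\mu_{ij}-\mu_{jj})=-h_{ij}(1-h_{ij})(\mu_{ii}-\mu_{jj})^2 .$$
Summing with weights $p_ip_j$ gives
$$V_G+\Big(\sum_ip_i\mu_{ii}\Big)^2+\sum_{i,j}p_ip_jh_{ij}(1-h_{ij})(\mu_{ii}-\mu_{jj})^2=2\sum_ip_i\mu_{ii}\bar\mu_i .$$
This proves the first claim.

Let $V_H$ be the variance of the $\mu_{ii}$ under the weights $p_i$. Since $\sum_ip_i\bar\mu_i=0$, the right side is at most $\sqrt{2V_AV_H}$. Under the additional assumption,
$$V_G\le\sqrt{2V_AV_H}-2h_0(1-h_0)V_H\le\frac{V_A}{4h_0(1-h_0)} .\qquad∎$$

For $p_i=1/m$, the first claim reads
$$\Delta\le\sum_ia_ir_i .\tag{A.1}$$

**Proof of Proposition 3.2.** Let $E_i$ be the indicator of $A_iA_i$. The features are $\sqrt b\,N_i$ and $\sqrt{4-b}\,(N_i-2E_i)$. The $E_i$ are orthogonal with $\|E_i\|^2=\frac12$. Therefore $K-4m\Pi_A$ has rank at most $2m$ and operator norm $O(\sqrt m)$. It follows that $\|K\|_{\rm op}\sim4m$ and $\|K\|_{\rm HS}\sim4m^{3/2}$. Moreover,
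$$\langle\theta,K\theta\rangle=b\,|r|^2+(4-b)\,|r-a|^2 .$$
For $\theta=\tau E_1$, we have $\Delta\sim\tau^2/2$, $|r|^2=\tau^2(1-1/m)$ and $|r-a|^2\le\tau^2/m$. Lemma A.1 gives part 1.

In general $|a|^2\le2\Delta$, so (A.1) yields $|r|^2\ge\Delta/2$. Lemma A.1 then gives part 2. ∎

**Proof of Theorem 3.3.**

*Power of $\rho_*$.* Put $h=(2m)^{-1/2}$ and $g_i=g(N_i)$. The features of $\rho_*$ are the indicators of the genotypes and the functions $(2h)^{-1/2}g_i$. Thus
$$K=\Pi\Big(K_0+\frac1{2h}\sum_ig_i\otimes g_i\Big)\Pi,$$
where $K_0$ multiplies off-diagonal entries by $1$ and diagonal entries by $\frac12$. The $g_i$ have Gram matrix $(1-2h^2)I+h^2\mathbf 1\mathbf 1^t$. Hence $\|K\|_{\rm op}=O(\sqrt m)$ and
$$\|K\|_{\rm HS}^2\sim\frac{m^2}2+\frac m{4h^2}=m^2 .$$
Expanding the square and applying the arithmetic–geometric mean inequality, we obtain
$$\begin{aligned}\langle\theta,K\theta\rangle&=\Delta-\tfrac14|a|^2+\tfrac1{2h}\big|(\tfrac12-h)a+hr\big|^2\\&=\Delta+\big(\tfrac1{8h}-\tfrac34+\tfrac h2\big)|a|^2+\tfrac h2|r|^2+(\tfrac12-h)\sum_ia_ir_i\\&\ge\Delta+(1-O(h))\sum_ia_ir_i .\end{aligned}$$
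By (A.1), this is at least $(2-O(h))\Delta$. By Lemma A.1, the guaranteed power at $cm$ is at least $\Phi(\sqrt2c-z_\alpha)-o(1)$.

*A random alternative.* Let $d=\lceil\sqrt{m/2}\rceil$. Choose an allele $i$ uniformly, and then a uniform set $D$ of $d$ other alleles. Let $\theta$ equal $\tau$ at $A_iA_i$ and at $A_iA_j$ for $j\in D$, and zero elsewhere. This model is partially dominant. Choose $\tau$ so that $\Delta=cm$, which gives $\tau^2\sim c\sqrt{2m}$. Let $\Sigma=\mathbb E[\theta\otimes\theta]$.

If $i=i'$, then $\langle\theta,\theta'\rangle=\tau^2(\frac12+H)$ with $H=|D\cap D'|$. In this case $\mathbb EH\to\frac12$ and $\mathbb EH(H-1)\to\frac14$, so $\mathbb E(\frac12+H)^2\to\frac32$. If $i\ne i'$, the inner product equals $\tau^2$ with probability $d^2/(m-1)^2\sim1/(2m)$, and is zero otherwise. Therefore
$$\|\Sigma\|_{\rm HS}^2=\mathbb E\langle\theta,\theta'\rangle^2\sim\tau^4\Big(\frac3{2m}+\frac1{2m}\Big)\to4c^2 .$$
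The nonzero eigenvalues of $\Sigma$ are those of the kernel $\langle\theta,\theta'\rangle$ under the law of $\theta$. This kernel is nonnegative, so they are at most $\max_\theta\mathbb E_{\theta'}\langle\theta,\theta'\rangle=O(\tau^2/m)$. Hence $\gamma:=\|\Sigma\|_{\rm op}^{1/2}\to0$.

*Bound for quadratic tests.* Take $\sigma=1$, and embed $\mathcal S$ isometrically in $\mathbb R^n$ by $\theta\mapsto(\theta(X_k)/\sqrt{2\nu})_k$. Then $\boldsymbol Y=\theta+\boldsymbol\varepsilon$. Consider a sequence of quadratic tests $(Q,t)$ of level $\alpha$. Such a test with $Q=0$ never rejects, so we may assume $\|Q\|_{\rm HS}=1$.

Since $\mathbb E|Q\theta|^2\le\gamma^2$, some value of $\theta$ satisfies
$$\theta^tQ\theta+|Q\theta|^2/\gamma\le\operatorname{tr}(Q\Sigma)+\gamma .$$
Fix this value. We can write $2\theta^tQ\boldsymbol\varepsilon=2|Q\theta|G\le|Q\theta|^2/\gamma+\gamma G^2$. Consequently,
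$$\boldsymbol Y^tQ\boldsymbol Y\le\boldsymbol\varepsilon^tQ\boldsymbol\varepsilon+\operatorname{tr}(Q\Sigma)+o_P(1).$$

Split the spectral decomposition as $Q=Q_1+Q_2$, where $Q_1$ carries the eigenvalues of modulus above $\gamma$. These moduli sum to at most $1/\gamma$, so
$$\operatorname{tr}(Q\Sigma)\le\gamma+\|Q_2\|_{\rm HS}\|\Sigma\|_{\rm HS}.$$
Any subsequence has a further subsequence along which $\|Q_2\|_{\rm HS}\to w$, $t-\operatorname{tr}Q\to t_\infty\in[-\infty,\infty]$, and $\boldsymbol\varepsilon^tQ_1\boldsymbol\varepsilon-\operatorname{tr}Q_1$ converges in law to some $\Xi$. Since $\|Q_2\|_{\rm op}\to0$, the variable $\boldsymbol\varepsilon^tQ\boldsymbol\varepsilon-\operatorname{tr}Q$ then converges in law to $\Xi+\sqrt2wG$, with independent summands.

This limit has no atoms. Indeed, along a further subsequence, either $\|Q\|_{\rm op}\to0$ and the limit is $\mathcal N(0,2)$, or the limit has a nonzero multiple of a $\chi_1^2$ variable as an independent summand. Hence $\mathbb P(\Xi+\sqrt2wG>t_\infty)\le\alpha$, and the upper limit of the power is at most
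$$\mathbb P\big(\Xi+\sqrt2w(G+\sqrt2c)>t_\infty\big).$$
This is the power of a randomized level $\alpha$ test of $\mathcal N(0,1)$ against $\mathcal N(\sqrt2c,1)$. By the Neyman–Pearson lemma, it is at most $\Phi(\sqrt2c-z_\alpha)$. ∎

**Proof of Theorem 4.1: power of the test.** Under the null hypothesis, $R_i\sim\mathcal N(0,m-1)$, so (a) has probability at most $2/m$. We also have
$$\log|\mathcal W_s|\le\log\binom ms+s\log(|\mathcal G|+1)\le s\log(m/s)+O(s\log L).$$
Thus (b) has probability at most $2\sum_{s\ge1}\exp\{-s(\sqrt L-O(\log L))\}$, and $\alpha_m\to0$.

Now let $\theta$ be partially dominant with $\Delta\ge cm^{3/4}L$. We may assume $\theta=\Pi\theta$. Put $s_0=\lceil\sqrt m/L^2\rceil$ and $s_1=\lfloor m^{3/4}\rfloor$. Part (a) or (b) rejects with probability $1-o(1)$, uniformly in $\theta$, unless
$$\max_i|r_i|\le3\sqrt{mL},\qquad|\langle\theta,v(w)\rangle|\le(t_s+L^{1/4})\|v(w)\|\quad(s\le s_1,\ w\in\mathcal W_s).\tag{A.2}$$
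Assume (A.2). All error terms below are uniform in $\theta$.

Relabel the alleles so that the numbers $y_t=\max(a_t,0)$ are nonincreasing, and put $y_t=0$ for $t>m$. Let $y^{(s)}$ retain the first $s$ entries of $y$, and define
$$F(s)=\|v(y^{(s)})\|^2=\sum_{t\le s}(t-\tfrac12)y_t^2 .$$
By partial dominance, $\theta\ge v(y^{(s)})$ wherever the latter is nonzero. In particular, $F(s)\le\Delta$ for all $s$.

Suppose $y_1>0$ and $s\le s_1$. Round $y^{(s)}/y_1$ down to $\mathcal G\cup\{0\}$, obtaining $w\in\mathcal W_s$. Entrywise,
$$e^{-1/L}y^{(s)}-y_1m^{-2}\le y_1w\le y^{(s)}.$$
Therefore
$$\frac{\langle\theta,v(w)\rangle}{\|v(w)\|}\ge y_1\|v(w)\|\ge e^{-1/L}\sqrt{F(s)}-\frac{y_1}m .$$
Since $y_1^2\le2F(s)$ and $\log(m/s)\ge L/4$, (A.2) implies
$$F(s)\le(2+o(1))\,s\log(m/s)\qquad\text{uniformly in }s\le s_1 .$$
This bound is trivial if $y_1=0$.

As $F(t)\ge t^2y_t^2/2$, we obtain $y_t\le3\sqrt{L/t}$ for $t\le s_1$. Hence
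$$\sum_{t\le s_0}y_t|r_t|\le18L\sqrt{ms_0}=O(m^{3/4}).$$
For the remaining entries, summation by parts gives
$$\sum_{t>s_0}y_t^2\le\sum_{t>s_0}\frac{F(t)}{t^2-\frac14}\le(2+o(1))\int_{s_0}^{s_1}\frac{\log(m/t)}t\,dt+\frac\Delta{s_1}=\Big(\frac3{16}+o(1)\Big)L^2+\frac\Delta{s_1}.$$
The same bounds hold for the negative parts of the $a_i$. By (A.1) and the Cauchy–Schwarz inequality, there is a constant $C$ such that
$$|r|^2\ge\frac{(\Delta-Cm^{3/4})^2}{(\frac38+o(1))L^2+2\Delta/s_1}.$$
The right side increases with $\Delta$ for $\Delta>Cm^{3/4}$. Thus $\|\Pi_A\theta\|^2=|r|^2/m\ge(\frac83c^2-o(1))\sqrt m$. By Lemma A.1, part (c) has power at least $\Phi(\frac{4\sqrt2}3c^2-z_\alpha)-o(1)$. ∎

**Proof of Theorem 4.1: bound for all tests.** By sufficiency, we may restrict to randomized tests based on $Z$. Fix $u>0$ and $\eta\in(0,\frac18)$. We construct a prior under which no level $\alpha$ test has average power above $\Phi(u-z_\alpha)+o(1)$. We write $\mathbb E_0$ for expectation under $\theta=0$.

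*Step 1: The prior.* Let $k_0=\lceil(\frac14+\eta)\log_2m\rceil$ and $k_1=\lfloor(\frac12-\eta)\log_2m\rfloor$. The interval $\mathcal I=(2^{-k_1},2^{-k_0}]$ is the union of at most $L$ intervals $\mathcal I_k=(2^{-k-1},2^{-k}]$. Take independent uniform variables $U_i\in(0,1)$ and uniform signs $\xi_i$, for $i=1,\dots,m$. Define $\lambda_i\ge0$ by
$$\lambda_i^2=\frac{4(1-\eta)\log(1/U_i)}{mU_i}\,1_{\{U_i\in\mathcal I\}},$$
and put $S=\{i:U_i\in\mathcal I\}$ and $S_k=\{i:U_i\in\mathcal I_k\}$. Integration gives
$$\Lambda:=m\,\mathbb E\lambda_1^2\sim\kappa_\eta L^2,\qquad\kappa_\eta=2(1-\eta)\big[(\tfrac12-\eta)^2-(\tfrac14+\eta)^2\big].$$
Note that $\kappa_\eta\uparrow\frac38$ as $\eta\downarrow0$. Define $q>0$ by $q^2m\Lambda=u\sqrt{2m}$, so that $q\asymp m^{-1/4}/L$. We will use the bounds
$$q\le m^{-1/4},\quad\lambda_i^2\le2Lm^{-1/2-\eta},\quad\mathbb P(i\in S)\le m^{-1/4-\eta},\quad m(\mathbb E\lambda_1)^2\le L^2m^{-1/4-\eta}.\tag{A.3}$$
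The last follows from the third by Cauchy–Schwarz.

Set $\theta_{ii}=\xi_i\lambda_i$. Given $(U,\xi)$, choose the entries $\theta_{ij}$, $i<j$, independently as follows.

- If $\theta_{ii}\theta_{jj}\ge0$, then with probability $q$ take whichever of $\theta_{ii},\theta_{jj}$ has the larger modulus. Otherwise take the other one.
- If $\theta_{ii}\theta_{jj}<0$, take $q(\theta_{ii}+\theta_{jj})$.

Then $\theta$ is partially dominant. Its conditional mean is $\vartheta=M+B$, where
$$M_{ij}=(\tfrac12-q)(\xi_i+\xi_j)\min(\lambda_i,\lambda_j),\qquad B_{ij}=q(\xi_i\lambda_i+\xi_j\lambda_j).$$

Call $(U,\xi)$ *regular* if $|\sum_i\lambda_i^2-\Lambda|\le1$ and
$$\#\{j:U_j\le x,\ \xi_j=s\}\le(1+\eta)mx/2\qquad\text{for all }x\in\mathcal I,\ s=\pm1 .$$
This has probability tending to one. For the first condition, use Chebyshev's inequality and (A.3). For the second, the counts deviate from their means by $O_P(\sqrt m)$ uniformly in $x$, while $mx\ge m^{1/2+\eta}$. Regularity implies the following conditions, which involve only $U$:
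$$\sum_i\lambda_i^2\le L^2,\qquad|S|\le2m^{3/4-\eta},\qquad|S_k|\le2m2^{-k}\ \text{ for all }k.\tag{A.4}$$

*Step 2: Three consequences of regularity.* Fix a regular $(U,\xi)$. The estimates in this step are uniform in that choice.

First, $\sum_{i\in S,\,j\notin S}\theta_{ij}^2$ is a sum of independent variables in $[0,1]$ with total mean $(1+o(1))qm\Lambda\to\infty$. Also, $\theta$ has at most $2m|S|$ nonzero entries, so Cauchy–Schwarz gives $\|\Pi\theta\|^2\ge(1-2|S|/m)\|\theta\|^2$. Hence
$$\Delta\ge(1-o_P(1))\,qm\Lambda=(1-o_P(1))\,(\sqrt2\,u\kappa_\eta)^{1/2}m^{3/4}L .\tag{A.5}$$

Second, the variables $\zeta_{ij}=\theta_{ij}-\vartheta_{ij}$, $i<j$, are independent, centered and bounded by one. Their variances are at most $q\max(\lambda_i,\lambda_j)^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the chi-square divergence of the law of $\theta+W$ from that of $\vartheta+W$ is
$$\prod_{i<j}\mathbb Ee^{\zeta_{ij}\zeta_{ij}'}-1\le\exp\Big(q^2m\sum_i\lambda_i^4\Big)-1\le\exp(2L^3m^{-\eta})-1\to0 .$$
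It therefore suffices to bound the average power when $Z=\vartheta+W$. Let $\mathcal L$ be the likelihood ratio of this mixture over $(U,\xi)$ with respect to the law of $W$.

Third, up to a term that does not depend on $i$, the $i$-th row sum of $\vartheta$ is $qm\,\xi_i\lambda_i+O(|S|\lambda_i)$. We have $|S|=o(qm)$ and $(\sum_i\xi_i\lambda_i)^2\le|S|\sum_i\lambda_i^2$. Hence $\|\Pi_A\vartheta\|^2\sim q^2m\Lambda=u\sqrt{2m}$. Let $T$ be the statistic of Lemma A.1 for $K=\Pi_A$. Then
$$T\Rightarrow\mathcal N(0,1)\ \text{under the null hypothesis},\qquad T\Rightarrow\mathcal N(u,1)\ \text{under the mixture}.\tag{A.6}$$

*Step 3: Truncation.* For a set $D$ of alleles, let $M_D$ equal $M$ on $D\times D$ and zero elsewhere. On $\mathcal I$, the value $\lambda_i$ decreases with $U_i$. For regular $(U,\xi)$ and $D\subset S$, we therefore have
$$\|M_D\|^2\le\sum_{i\in D}\lambda_i^2\,\#\{j:U_j\le U_i,\ \xi_j=\xi_i\}\le2(1-\eta^2)\sum_{i\in D}\log\frac1{U_i}\le|D|L .\tag{A.7}$$

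Call $D\subset S$ *thick* if each $D\cap S_k$ is empty or has at least $m2^{-k}/L^7$ elements. A nonempty thick set has size $d\ge L$. The sets $S_k$ that it meets contain at most $2L^7d$ alleles in total. The number of thick sets of size $d$ is thus at most $2^L(2eL^7)^d\le(4eL^7)^d$.

For regular $(U,\xi)$, define
$$\Gamma=\{z\in\mathcal S:\langle z-\vartheta,M_D\rangle\le|D|L^{2/3}\ \text{for all thick }D\}.$$
Otherwise let $\Gamma=\emptyset$. In the regular case, (A.7) gives
$$\mathbb P(\vartheta+W\notin\Gamma\mid U,\xi)\le\sum_{d\ge1}\big(4eL^7e^{-L^{1/3}/2}\big)^d\to0 .$$
Consequently, the truncated likelihood ratio
$$\widetilde{\mathcal L}=\mathbb E_{U,\xi}\big[e^{\langle Z,\vartheta\rangle-\|\vartheta\|^2/2}\,1_\Gamma(Z)\big]$$
satisfies $\mathbb E_0|\mathcal L-\widetilde{\mathcal L}|\to0$. In the next two steps we prove
$$\limsup\mathbb E_0\widetilde{\mathcal L}^2\le e^{u^2}.\tag{A.8}$$

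*Step 4: Decomposing the second moment.* A Gaussian change of measure gives
$$\mathbb E_0\widetilde{\mathcal L}^2=\mathbb E\big[e^{\langle\vartheta,\vartheta'\rangle}\,\mathbb P_W(\vartheta+\vartheta'+W\in\Gamma\cap\Gamma')\big].$$
Only pairs of regular copies contribute. Let $\mathcal E$ be the event that both $U$ and $U'$ satisfy (A.4).

The set $J=S\cap S'$ is divided into at most $L^2$ cells $J_{kk'}=S_k\cap S'_{k'}$. Call a cell *dense* if $\sum_{i\in J_{kk'}}\lambda_i\lambda_i'\ge L^{-2}$, and let $D$ be the union of the dense cells. This set does not depend on the signs. Put
$$\omega=\sum_i\lambda_i\lambda_i',\qquad\omega_0=\sum_{i\notin D}\lambda_i\lambda_i'\le\min(1,\omega).$$

For $i\in S_k$ we have $\lambda_i^2\le4L2^k/m$. On $\mathcal E$, a dense cell therefore satisfies
$$\frac{m2^{-(k+k')/2}}{4L^3}\le|J_{kk'}|\le2m2^{-\max(k,k')}.$$
This forces $2^{|k-k'|/2}\le8L^3$, and hence
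$$|J_{kk'}|\ge m2^{-\min(k,k')}/L^7 .\tag{A.9}$$
In particular, $D$ is thick. Applying the exponential Markov inequality to the constraint in $\Gamma$ for this $D$, we get
$$\mathbb P_W(\vartheta+\vartheta'+W\in\Gamma)\le\exp\big(|D|L^{2/3}-\langle M_D,\vartheta'\rangle+\tfrac12\|M_D\|^2\big).$$

We now expand $\langle\vartheta-M_D,\vartheta'\rangle$. Its term $\sum_{i\in D,\,j\notin D}M_{ij}M'_{ij}$ is at most $|D|\omega_0\le|D|$. Using (A.7), and then relaxing regularity to $\mathcal E$, we obtain
$$\mathbb E_0\widetilde{\mathcal L}^2\le\mathbb E\big[e^{H_1+H_2+H_3}1_{\mathcal E}\big],$$
where
$$\begin{aligned}H_1&=q^2m\sum_i\xi_i\xi_i'\lambda_i\lambda_i',\\H_2&=q^2\Big(\sum_i\xi_i\lambda_i\Big)\Big(\sum_j\xi_j'\lambda_j'\Big)+\langle B,M'\rangle+\langle M-M_D,B'\rangle+\langle M_{D^c},M'\rangle,\\H_3&=\sum_{i\in D}\Big(1+L^{2/3}+(1-\eta^2)\log\frac1{U_i}\Big).\end{aligned}$$

*Step 5: Exponential moments.* Fix $p>0$. By (A.3), $q^2m\lambda_i\lambda_i'\to0$ uniformly. Since $q^4m\Lambda^2=2u^2$,
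$$\mathbb Ee^{pH_1}=\big(\mathbb E\cosh(pq^2m\lambda_1\lambda_1')\big)^m\to e^{p^2u^2}.\tag{A.10}$$

Next, $H_2$ is linear in $\xi$. We can write $H_2=\sum_i\xi_ie_i$, where the $e_i$ depend only on $(U,U',\xi')$ and
$$|e_i|\le q^2\lambda_i\sum_j\lambda_j'+q(|S|+|S'|)\lambda_i\lambda_i'+q\,\omega\,1_{\{i\in S\}}+\omega_01_{\{i\in J\}} .$$
On $\mathcal E$, the squares of the first terms sum to at most $q^4L^4|S'|=o(1)$. Also $\omega\le L^2$ on $\mathcal E$, and always $\omega_0^2\le\min(1,\omega,\omega^2)$. On $\mathcal E$ we therefore have $\sum_ie_i^2\le o(1)+C(V_1+V_2+V_3)$, with an absolute constant $C$ and
$$V_1=m^{1-2\eta}\sum_i(\lambda_i\lambda_i')^2,\qquad V_2=\sqrt m\,\min(\omega,\omega^2),\qquad V_3=|J|\,1_{\{|J|>\sqrt m\}} .$$

We claim that $\mathbb Ee^{pV_j}\to1$ for each $j$ and each fixed $p>0$. We use (A.3) and the bound $\mathbb Ee^V\le e^{2\mathbb EV}$, valid when $V$ is a sum of independent variables in $[0,1]$.

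- The summands of $V_1$ tend to zero uniformly, and $\mathbb EV_1=m^{-2\eta}\Lambda^2\to0$.
- Put $x=m^{-1/4-\eta/2}$. If $\omega\le x$, then $V_2\le m^{-\eta}$. The summands of $\sqrt m\,\omega$ tend to zero uniformly and $\mathbb E\omega=o(x)$, so
$$\mathbb E\big[e^{p\sqrt m\,\omega};\ \omega>x\big]\le\exp\big(-\sqrt m\,x+2(p+1)\sqrt m\,\mathbb E\omega\big)\to0 .$$
- The variable $|J|$ is binomial with mean at most $m^{1/2-2\eta}$, so
$$\mathbb E\big[e^{p|J|};\ |J|>\sqrt m\big]\le\exp\big(-\sqrt m+e^{p+1}m^{1/2-2\eta}\big)\to0 .$$

This proves the claim. The event $\mathcal E$ does not involve $\xi$, and $\mathbb E_\xi e^{pH_2}\le\exp(\frac{p^2}2\sum_ie_i^2)$. Hölder's inequality now gives
$$\limsup\mathbb E\big[e^{pH_2}1_{\mathcal E}\big]\le1\qquad\text{for every }p>0.\tag{A.11}$$

For $H_3$, take $p_0=1+\eta^2$. An allele $i\in D\cap S_k$ contributes to $e^{p_0H_3}$ the factor
$$e^{p_0(1+L^{2/3})}\,U_i^{-1+\eta^4}\le2^km^{-\eta^4/5},$$
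because $2^{-k-1}<U_i\le m^{-1/4}$. Consider a collection of cells with prescribed sizes $n_{kk'}$ satisfying (A.9). The probability that these cells have these sizes is at most
$$\prod\frac{(m2^{-k-k'})^{n_{kk'}}}{n_{kk'}!}\le\prod\Big(\frac{em2^{-k-k'}}{n_{kk'}}\Big)^{n_{kk'}}\le\prod\big(eL^72^{-k}\big)^{n_{kk'}} .$$
Summing over all nonempty collections and all sizes, we find
$$\mathbb E\big[e^{p_0H_3};\ \mathcal E,\ D\ne\emptyset\big]\le\big(1-eL^7m^{-\eta^4/5}\big)^{-L^2}-1\to0 .\tag{A.12}$$

By Hölder's inequality and (A.10)–(A.12), the event $D\ne\emptyset$ contributes $o(1)$ to $\mathbb E[e^{H_1+H_2+H_3}1_{\mathcal E}]$. On the event $D=\emptyset$ we have $H_3=0$. By Hölder's inequality, (A.10) and (A.11), this event contributes at most $e^{pu^2}+o(1)$ for every $p>1$. Letting $p\downarrow1$ proves (A.8).

*Step 6: Conclusion.* Let $f(x)=e^{ux-u^2/2}$ and $f_N=\min(f,N)$. By (A.6), (A.8) and $\mathbb E_0|\mathcal L-\widetilde{\mathcal L}|\to0$,
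$$\limsup\mathbb E_0\big(\widetilde{\mathcal L}-f_N(T)\big)^2\le e^{u^2}-2\,\mathbb Ef_N(G+u)+\mathbb Ef_N(G)^2=\mathbb E\big(f(G)-f_N(G)\big)^2 .$$
The right side tends to zero as $N\to\infty$.

Let $\psi$ be any test of level $\alpha$. Since $f_N$ is nonnegative and nondecreasing, $\mathbb E_0[\psi f_N(T)]$ is largest when $\psi$ rejects for large $T$. Therefore
$$\limsup\mathbb E_0[\psi f_N(T)]\le\mathbb E[f(G);\ G>z_\alpha]=\Phi(u-z_\alpha).$$
Letting $N\to\infty$ gives $\limsup\mathbb E_0[\psi\mathcal L]\le\Phi(u-z_\alpha)$. By Step 2, the same bound holds for the average power under the prior.

If $\sqrt2\,u\kappa_\eta>c^2$, then (A.5) shows that $\Delta\ge cm^{3/4}L$ with prior probability tending to one. Hence $\limsup\beta_m(cm^{3/4}L)\le\Phi(u-z_\alpha)$. Finally, let $u\downarrow c^2/(\sqrt2\kappa_\eta)$ and then $\eta\downarrow0$. The limiting value of $u$ is $\frac{4\sqrt2}3c^2$. ∎

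**Proof of Corollary 5.1.** The given design contains the balanced design with parameter $\nu$ and is contained in the one with parameter $\kappa\nu$. For every $\mu$, the three noncentralities satisfy
$$\Delta_\nu\le\Delta\le\Delta_{\kappa\nu}=\kappa\Delta_\nu .$$
A test for a smaller design is also a test for a larger one, and it remains quadratic if it was quadratic. Now $\Delta\ge\delta$ implies $\Delta_\nu\ge\delta/\kappa$, which gives the lower bound. Likewise, $\Delta_{\kappa\nu}\ge\kappa\delta$ implies $\Delta\ge\delta$, which gives the upper bound. ∎
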